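\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{Robust stabilization of conservative systems with arbitrarily delayed observation: a spectral gap dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much model error can be tolerated when a conservative system is stabilized from an observation with a known, arbitrarily long delay $\tau$. The plant is a well-posed, exactly controllable and exactly observable linear system with skew-adjoint generator $A$. Let $r(\tau)$ be the supremum of the $\eps$ for which one linear time-invariant controller gives exponential stability under every skew-adjoint perturbation of $A$ of norm at most $\eps$. Let $g$ be the supremum of the lengths of the spectral gaps that recur in every sufficiently long frequency interval. We prove that $r$ is bounded away from zero if and only if $g>0$. If $g=0$, then $\tau r(\tau)\to\pi$. If $g>0$ and the plant is collocated, then $r(\tau)=\min\{r(0),g/2\}$ for all $\tau\geq4\pi/g$. A collocated plant with $m$ inputs satisfies the sharp bound $r(\tau)\geq r(0)/m$ for all $\tau$, so with a single input the delay does not reduce the margin at all.
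\end{abstract}

\section{Introduction and main results}

A conservative system with an uncertain generator and a delayed observation has the form
\begin{align}\label{plant}
\left\{
\begin{array}{l}
\dot z(t)=(A+\Delta)z(t)+Bu(t),\\
y(t)=\mathcal C(z(t),u(t)),\\
y_\tau(t)=y(t-\tau).
\end{array}
\right.
\end{align}
The state $z$, the control $u$ and the output $y$ take values in Hilbert spaces $Z\neq\{0\}$, $U$ and $Y$. The operator $A$ is skew-adjoint, and $\Delta$ is an unknown bounded skew-adjoint operator, so the true plant conserves energy just as its model does. The controller knows $\tau$ and receives only $y_\tau$. Undamped strings, beams, waves and Schr\"odinger equations, with boundary or interior control, are of this type.

For $\Delta=0$, Guo and Yang \cite{GY} stabilized a beam for every $\tau$ by an observer followed by a predictor. Their scheme was carried over to the string \cite{GXH} and to abstract systems \cite{GM,MG}, and Feng \cite{Feng} developed delay compensation for regular linear systems. Our starting point is the paper of Mei \cite{Mei}, who applied the scheme to a parallel-flow heat exchanger and obtained a decay rate independent of $\tau$. That plant is stable without control, whereas a conservative plant depends entirely on the feedback. In all these designs the predictor runs an exact copy of the plant for a time $\tau$, and a model error of size $1/\tau$ already changes the prediction by an amount of order one. This leads to the question of the present paper: \emph{for which conservative plants can an arbitrarily long delay be compensated with a model of fixed accuracy, and what accuracy do the others require?}

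The robustness results that we know address other questions. Errors in the delay are studied in \cite{LRW} and, for plants with finitely many unstable modes, in \cite{LPS}. Optimal margins of delay systems under unstructured uncertainty are computed in \cite{DGS}. Low gain stabilizes a single oscillator with a long input delay \cite{MMN}. Stability radii of a given matrix under structure-preserving perturbations are found in \cite{Karow,MMS}. Here the structured radius of an infinite-dimensional plant is optimized over all linear time-invariant controllers.

Throughout, the system with $\Delta=0$ and output $y$ is a well-posed linear system \cite{Staffans}, with control operator $B$, observation operator $C$ and transfer function $G$. Thus $(s-A)^{-1}B$, $C(s-A)^{-1}$ and $G(s)$ are bounded on $\re s\geq1$, and
\[
\mathcal C(z,u)=C[z-(s-A)^{-1}Bu]+G(s)u\qquad\text{if }Az+Bu\in Z,
\]
for any $s$ in $\Cp=\{\re s>0\}$. The plant is \emph{collocated} if $U=Y$ and
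\begin{align}\label{col}
\re\langle Az+Bu,z\rangle=\re\langle u,\mathcal C(z,u)\rangle\qquad\text{if }Az+Bu\in Z .
\end{align}
The spaces may be complex or real. In the real case $\Delta$ and the controller must be real, and we complexify only for the analysis. We write $A=iH$ and denote by $P_S$ the spectral projection of $H$ on $S\subset\R$.

A \emph{controller} is any time-invariant well-posed linear system, with a Hilbert state space $Z_c$, input $y_\tau$ and output $u$. For $\tau>0$ the closed loop is automatically well-posed on $Z\times L^2(-\tau,0;Y)\times Z_c$. For $\tau=0$ we require it to be well-posed. The controller \emph{tolerates} $\eps$ if the closed-loop semigroup is exponentially stable for every skew-adjoint $\Delta$ with $\|\Delta\|\leq\eps$. The \emph{optimal margin} and the \emph{recurrent gap} are
\begin{align*}
r(\tau)&=\sup\{\eps>0:\ \text{some controller tolerates }\eps\},\\
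g&=\sup\{a>0:\ \text{for some $L$, every interval of length $L$ contains}\\
&\hspace{3.1cm}\text{an open interval of length $a$ disjoint from }\sigma(H)\},
\end{align*}
with $\sup\emptyset=0$ and the value $\infty$ allowed. The function $r$ is nonincreasing, since part of the delay can be counted as part of the controller.

Our first result limits every controller, whatever the actuators and sensors are.

\begin{theorem}\label{T1}
For every $\tau>0$,
\begin{align}\label{upper}
r(\tau)\leq\min\Big\{\frac g2+\frac\pi\tau,\ \max\Big\{\frac g2,\frac{2\pi}\tau\Big\}\Big\}.
\end{align}
\end{theorem}

The second shows that this limit is reached, and answers the question above.

\begin{theorem}\label{T2}
Assume that $(A,B)$ is exactly controllable and $(A,C)$ is exactly observable in finite time. Then $\inf_{\tau}r(\tau)>0$ if and only if $g>0$. More precisely:
\begin{itemize}
\item[\rm(i)] One always has $\liminf_{\tau\to\infty}\tau r(\tau)\geq\pi$. If $g=0$, then
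\[
\lim_{\tau\to\infty}\tau\, r(\tau)=\pi .
\]
If $g=0$, $B=I$ and $y=z$, then $r(\tau)=\pi/\tau$ for every $\tau>0$.
\item[\rm(ii)] There is $\eps_0>0$, depending only on the plant, such that $r(\tau)\geq\min\{\eps_0,g/2\}$ for all $\tau$.
\item[\rm(iii)] If $g>0$ and the plant is collocated, then $r(\tau)\geq\min\{r(0),g/2\}$ for all $\tau$, and
\[
r(\tau)=\min\{r(0),g/2\}\qquad\text{for all }\tau\geq4\pi/g .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{C3}
Under the assumptions of Theorem \ref{T2}, let $\dim Y=m<\infty$. Then $g>0$. If the plant is collocated, then
\[
r(0)/m\leq r(\tau)\leq r(0)\qquad\text{for all }\tau\geq0,
\]
and the factor $1/m$ cannot be improved. In particular, $r(\tau)=r(0)$ for all $\tau$ when $m=1$.
\end{corollary}

Two controllers are used. For (i) it is a \textbf{bank of predictors}: a finite-window observer followed by a signed, low-gain combination of predictions over several horizons, all at least $\tau$. For (ii) and (iii) it is a \textbf{gap filter}: a scalar filter which contains the delay, is close to $1$ near $\sigma(A)$, and is allowed to be large in the spectral gaps. The classical scheme does not reach these margins, even when $g=\infty$.

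\begin{proposition}\label{P4}
Let the spaces be complex, let $y=Cz$, and let $B,C,F,L$ be bounded operators such that $A+BF$ and $A+LC$ generate exponentially stable semigroups. Consider the observer--predictor feedback
\[
\dot{\hat z}=A\hat z+Bu+L(C\hat z-y),\qquad u(t)=F\Big[e^{A\tau}\hat z(t-\tau)+\int_{t-\tau}^te^{A(t-t')}Bu(t')\,dt'\Big].
\]
For every $a>\pi/2$ and all large $\tau$, it does not tolerate $a/\tau$.
\end{proposition}

\noindent\textbf{Strings and beams.} The plants of \cite{GY,GXH} are collocated and have one input. By Corollary \ref{C3}, they keep their full delay-free margin under any delay.

\medskip
\noindent\textbf{Parallel flows.} A lossless, recirculating counterpart of the plant in \cite{Mei} is
\begin{align}\label{flow}
\theta_t=-\theta_x+\Delta\theta,\qquad u=\theta(t,0)-\Omega\theta(t,l),\qquad y=\tfrac12\big(\theta(t,0)+\Omega\theta(t,l)\big)
\end{align}
on $L^2(0,l;\R^m)$, with $\Omega$ orthogonal. If each stream returns to its own inlet ($\Omega=I$), then $r(\tau)=\pi/l$ for all $\tau$. If the streams are permuted cyclically, then $r(0)=\pi/l$ and $r(\tau)=\pi/(ml)$ for $\tau\geq2ml$. This is proved in Section 4.

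\medskip
\noindent\textbf{Waves in dimension $d\geq2$.} Consider the Dirichlet wave equation in a smooth bounded domain whose periodic billiard trajectories have measure zero, such as a ball. By Ivrii's theorem \cite{Ivrii}, the number of eigenfrequencies below $\omega$ is $c_1\omega^d-c_2\omega^{d-1}+o(\omega^{d-1})$ with $c_1>0$. Hence $g=0$, and $r(\tau)\sim\pi/\tau$ for every well-posed, exactly controllable and exactly observable choice of input and output. For the Klein--Gordon equation on the unit sphere the frequencies are $\pm\sqrt{k(k+d-1)+1}$, so $g=1$. Any such choice that is collocated then gives $r(\tau)=\min\{r(0),1/2\}$ for $\tau\geq4\pi$.

\medskip
The perturbations range over all bounded skew-adjoint operators, including nonlocal ones. We make no claim about nonlinear or time-varying controllers, and the decay rates of our designs depend on $\tau$. Skew-adjointness is essential. On $[0,\tau]$ the map from a distributed forcing to the state is unitarily equivalent to the Volterra operator, of norm $2\tau/\pi$. So the unstructured complex stability radius, which is the reciprocal of the closed-loop gain of this map \cite{HP}, never exceeds $\pi/(2\tau)$.

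The proofs borrow several classical ideas. We use the real multiplier familiar from structured singular values \cite{FTD,Karow}, spectral averaging for rank-one perturbations \cite{Simon}, and a dimension count in the manner of Landau \cite{Landau}. The gap filter is built from a Carleman quenching function \cite{Aizenberg}. The main new step is that spectral averaging makes the unknown frequency-dependent multiplier enter linearly, after which a telescoping family of band-limited test functions eliminates it.

\section{The proof of Theorem \ref{T1}}

Suppose that a controller tolerates some $\eps$ larger than the right side of (\ref{upper}). This means that $2\eps>g$ and $\max\{\eps,2\eps-g\}>2\pi/\tau$. Fix $\eps_1<\eps$, $g_1>g$ and $h$ such that
\begin{align}\label{param}
g_1<2\eps_1,\qquad 2\pi/\tau<h<h_1:=\max\{\eps_1,2\eps_1-g_1\}.
\end{align}
Call $\Delta$ \emph{allowed} if it is skew-adjoint, $\|\Delta\|\leq\eps$, and it is real in the real case.

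Let $\mathcal A$ be the closed-loop generator for $\Delta=0$, and let $\iota z=(z,0,0)$. The perturbed generator is $\mathcal A+\iota\Delta\iota^*$. Put $R_\Delta(s)=\iota^*(s-\mathcal A-\iota\Delta\iota^*)^{-1}\iota$ and $R=R_0$. For each allowed $\Delta$ this function is bounded on $\re s\geq0$, and the resolvent identity gives
\begin{align}\label{res}
R_\Delta=R+R_\Delta\Delta R,\qquad (I-\Delta R)^{-1}=I+\Delta R_\Delta .
\end{align}

\medskip
\noindent\textbf{Step 1. Uniform bounds at high frequency.} We first show that
\begin{align}\label{loc}
\|P_SR(i\omega)\|\leq c_*\dist(\omega,S)^{-1/2}\qquad\text{if }\dist(\omega,S)\geq1 .
\end{align}
The vector $z=R(i\omega)w$ satisfies $(i\omega-A)z=w+Bu$, where $u$ is the Laplace transform at $i\omega$ of the control generated by the initial state $\iota w$. As the loop is well-posed and exponentially stable, $\|u\|\leq c\|w\|$ uniformly in $\omega$. If $S'$ is a unit interval containing $\lambda$, then $P_{S'}B=(1+i\lambda-A)P_{S'}(1+i\lambda-A)^{-1}B$ is bounded independently of $S'$. Splitting $\{|\lambda-\omega|\geq d\}$ into unit intervals, with $d=\dist(\omega,S)$, we get $\|P_Sz\|^2\leq c\|w\|^2\sum_{j\geq0}(d+j)^{-2}$. This is (\ref{loc}).

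Next we claim that there are $\Lambda$ and $M$ such that
\begin{align}\label{unif}
\sup_{\omega\in\R}\|R_\Delta(i\omega)\|\leq M
\end{align}
for every allowed $\Delta$ with $\Delta=P_S\Delta P_S$ for some bounded set $S\subset\{|\lambda|\geq\Lambda\}$. Otherwise, by (\ref{res}), we can choose successively sets $S_n=\{a_n\leq|\lambda|\leq b_n\}$ with $a_{n+1}\geq b_n+n$, allowed operators $\Delta_n=P_{S_n}\Delta_nP_{S_n}$, numbers $\omega_n$ and unit vectors $w_n$ with
\[
\|w_n-\Delta_nR(i\omega_n)w_n\|\to0 .
\]
By (\ref{loc}), $\dist(\omega_n,S_n)$ is bounded. Hence the distance from $\omega_n$ to $\bigcup_{j\neq n}S_j$ tends to infinity. The orthogonal sum $\Delta=\sum_n\Delta_n$ is allowed, and (\ref{loc}) gives $\|(\Delta-\Delta_n)R(i\omega_n)\|\to0$. Thus $\|w_n-\Delta R(i\omega_n)w_n\|\to0$. This contradicts (\ref{res}) and proves the claim.

We now fix the constants
\[
M_1=2(1+\eps M),\quad c_0=\min\Big\{\Big(1-\frac{\eps_1}{\eps}\Big)^2,\frac2{M_1}\Big\},\quad \eta=\frac{c_0}{4\eps M_1^2},\quad\delta=\min\Big\{\frac1{2\eps},\frac\eta{M_1}\Big\},
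\]
and then $\Lambda_1\geq\max\{\Lambda,1\}$ with $\eps Mc_*(2\Lambda_1)^{-1/2}\leq\delta$.

\medskip
\noindent\textbf{Step 2. A chain of intervals.} Let $N$ be a large even integer. Since $g_1>g$, there are arbitrarily long intervals in which every open subinterval of length $g_1$ meets $\sigma(H)$. Passing to a subinterval, we obtain an open interval $J\subset\{|\lambda|\geq\Lambda_1\}$ of length $2\eps(N+2)$ with this property. In the real case $\sigma(H)$ is symmetric, and we take $J\subset(0,\infty)$. Put $x_0=\inf J+2\eps$ and, for $1\leq k\leq N$,
\[
\lambda_k=\max\{\lambda\in\sigma(H):\lambda\leq x_{k-1}+\eps_1\},\qquad x_k=\lambda_k+\eps_1,\qquad \ell_k=x_k-x_{k-1}.
\]
Then $\lambda_k,x_k\in J$, $0<2\eps_1-g_1<\ell_k\leq2\eps_1$, and
\[
I_k:=[x_{k-1},x_k]\subset[\lambda_k-\eps_1,\lambda_k+\eps_1].
\]
Since $\lambda_{k+1}>\lambda_k$, the maximality of $\lambda_k$ gives $\lambda_{k+1}>x_{k-1}+\eps_1$, that is, $\ell_k+\ell_{k+1}>2\eps_1$. The two lower bounds show that $I_*=[x_0,x_N]$ has length
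\begin{align}\label{length}
L\geq Nh_1 .
\end{align}

For a self-adjoint $V=P_JVP_J$ with $\|V\|\leq\eps$, define
\begin{align}\label{DV}
\Delta_Vz=iVz\quad\text{(complex case)},\qquad \Delta_Vz=iVz+\overline{iV\bar z}\quad\text{(real case)}.
\end{align}
In the real case the second term acts on $P_{-J}Z$, which is orthogonal to $P_JZ$. In both cases $\|\Delta_V\|=\|V\|$, the operator $\Delta_V$ is allowed, and (\ref{unif}) applies to it. Let $T_V(\omega)$ be the compression of $R_{\Delta_V}(i\omega)$ to $P_JZ$. By (\ref{res}),
\begin{align}\label{approx}
T_V=T_0+T_V\,iV\,T_0+e_V,\qquad\|e_V\|\leq\delta\quad\text{for }\omega\in J.
\end{align}
Indeed, $e_V=0$ in the complex case, and $\|e_V\|\leq M\eps\|P_{-J}R(i\omega)\|\leq\delta$ in the real case.

Fix $\rho>0$ and unit vectors $\phi_k\in P_JZ$ with $\|(H-\lambda_k)\phi_k\|\leq\rho$. For real $v$ with $|v|\leq\eps_1$, let $\gamma_{k,v}(\omega)=\langle T_V(\omega)\phi_k,\phi_k\rangle$, where $V=v\langle\cdot,\phi_k\rangle\phi_k$. Define the continuous functions
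\[
\xi_k(\omega)=\int_{x_{k-1}-\lambda_k}^{x_k-\lambda_k}\re\gamma_{k,v}(\omega)\,dv,\qquad\omega\in\R .
\]
By (\ref{unif}), $|\xi_k|\leq2\eps M$ on $\R$.

\medskip
\noindent\textbf{Step 3. Robustness confines all the $\xi_k$ to one strip.} Fix $\omega\in J$. We prove that there is $\psi\in[-\pi/2,\pi/2]$ with
\begin{align}\label{strip}
|\xi_k(\omega)-\psi|\leq\pi/2-\eta\ell_k,\qquad k=1,\dots,N .
\end{align}
From (\ref{approx}) we have $(I+iVT_V)(I-iVT_0)=I+iVe_V$. Hence
\begin{align}\label{below}
\|w-iVT_0w\|\geq\|w\|/M_1,\qquad w\in P_JZ .
\end{align}
Let $w\in P_JZ$ be a unit vector such that $z=T_0w$ has $\|z\|\geq1/\eps$. Write $w=tz+w'$ with $t=\re\langle w,z\rangle/\|z\|^2$. Then $\re\langle w',z\rangle=0$ and $\|w'\|\leq1\leq\eps\|z\|$. Since $\langle-iw',z\rangle$ is real, a multiple of a reflection gives a self-adjoint $V$ on $P_JZ$ with $iVz=w'$ and $\|V\|\leq\eps$. Now (\ref{below}) reads $|t|\,\|z\|\geq1/M_1$, so $2\eps|\re\langle z,w\rangle|\geq2/M_1$. Therefore the set
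\[
\big\{\big(1-\eps^2\|T_0w\|^2,\ 2\eps\re\langle T_0w,w\rangle\big):\ w\in P_JZ,\ \|w\|=1\big\}\subset\R^2
\]
does not meet the half-strip $(-\infty,0]\times(-2/M_1,2/M_1)$. This set is convex by the Toeplitz--Hausdorff theorem. Separating it from the half-strip, we find $\psi\in[-\pi/2,\pi/2]$ such that its scalar products with $(\cos\psi,\sin\psi)$ are all at least $2|\sin\psi|/M_1$. Take $w=\phi_k$ and write $\gamma=\gamma_{k,0}(\omega)$. As $|\gamma|\leq\|T_0\phi_k\|$,
\begin{align}\label{disc}
(1-\eps^2|\gamma|^2)\cos\psi+2\eps\re\gamma\,\sin\psi\geq2|\sin\psi|/M_1 .
\end{align}

For $V=v\langle\cdot,\phi_k\rangle\phi_k$, (\ref{approx}) gives $\gamma_{k,v}(1-iv\gamma)=\gamma+e$ with $|e|\leq\delta$. Hence $(1+iv\gamma_{k,v})(1-iv\gamma)=1+ive$. It follows that $|1-iv\gamma|\geq1/M_1$ and
\begin{align}\label{err}
\Big|\gamma_{k,v}-\frac{\gamma}{1-iv\gamma}\Big|\leq M_1\delta\leq\eta .
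\end{align}
For $-\eps_1\leq\alpha<\beta\leq\eps_1$ put
\[
\xi(\alpha,\beta)=\int_\alpha^\beta\re\frac\gamma{1-iv\gamma}\,dv .
\]
This is an argument of $(1-i\alpha\gamma)/(1-i\beta\gamma)$, and hence of
\[
X=(1-i\alpha\gamma)(1+i\beta\bar\gamma)=1+\alpha\beta|\gamma|^2+(\alpha+\beta)\im\gamma+i(\beta-\alpha)\re\gamma .
\]
Set $\vartheta=(\beta-\alpha)/(2\eps)\in(0,1)$, $\mu=(\alpha+\beta)/2$ and $p=\mu^2+\vartheta(1-\vartheta)\eps^2$. We have $(1-\vartheta)\eps-|\mu|\geq\eps-\eps_1$ and $0<p\leq\eps^2$. Completing the square,
\begin{align*}
\re X-\vartheta(1-\eps^2|\gamma|^2)&=1-\vartheta+p|\gamma|^2+2\mu\im\gamma\\
&\geq1-\vartheta-\frac{\mu^2}p=\vartheta\,\frac{(1-\vartheta)^2\eps^2-\mu^2}{p}\geq\vartheta\Big(1-\frac{\eps_1}\eps\Big)^2 .
\end{align*}
Also $\im X=2\eps\vartheta\re\gamma$. With (\ref{disc}) this gives $\re(e^{-i\psi}X)\geq c_0\vartheta$. Since $|X|\leq M_1^2$,
\[
\cos(\xi(\alpha,\beta)-\psi)\geq2\eta(\beta-\alpha)>0 .
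\]
The number $\xi(\alpha,\beta)-\psi$ is continuous in $\beta$ and tends to $-\psi\in[-\pi/2,\pi/2]$ as $\beta\downarrow\alpha$. So it stays in $(-\pi/2,\pi/2)$, and therefore $|\xi(\alpha,\beta)-\psi|\leq\pi/2-2\eta(\beta-\alpha)$. Taking $[\alpha,\beta]=I_k-\lambda_k$ and using (\ref{err}), we obtain (\ref{strip}).

Define the continuous function $\xi_*=\min_k(\xi_k-\eta\ell_k)$. By (\ref{strip}), $\xi_*(\omega)\geq\psi-\pi/2$. Hence, on $J$,
\begin{align}\label{strip2}
|\xi_*|\leq\pi,\qquad \xi_*+\eta\ell_k\leq\xi_k\leq\xi_*+\pi-\eta\ell_k .
\end{align}

\medskip
\noindent\textbf{Step 4. The delay determines the band-limited moments of $\xi_k$.} Let $F$ be a real Schwartz function such that $\hat F(t)=\int F(\omega)e^{-i\omega t}d\omega$ is supported in $[-\tau,\tau]$. If the loop starts from $\iota\phi$, the controller receives nothing before time $\tau$. So $z(t)=e^{iH_\Delta t}\phi$ on $[0,\tau]$, where $iH_\Delta=A+\Delta$. By Fubini's theorem,
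\[
\int_\R F(\omega)\re\langle R_\Delta(i\omega)\phi,\phi\rangle\,d\omega=\re\int_0^\tau\hat F(t)\langle e^{iH_\Delta t}\phi,\phi\rangle\,dt=\pi\langle F(H_\Delta)\phi,\phi\rangle .
\]
For $\phi=\phi_k$ and the perturbation defining $\gamma_{k,v}$, we have $\|(H_\Delta-\lambda_k-v)\phi_k\|\leq\rho$. The right side then differs from $\pi F(\lambda_k+v)$ by at most $\pi\rho\|F'\|_\infty$. Integrating in $v$,
\begin{align}\label{moment}
\Big|\int_\R F\,(\xi_k-\pi\mathbf 1_{I_k})\,d\omega\Big|\leq\pi\rho\,\ell_k\|F'\|_\infty .
\end{align}

Let $E$ be a real Schwartz function which vanishes at $x_0,\dots,x_N$ and whose Fourier transform is supported in $[-\tau/2,\tau/2]$. Put
\[
F_k(\omega)=E(\omega)^2\Big(\frac1{\omega-x_{k-1}}-\frac1{\omega-x_k}\Big)=\frac{\ell_kE(\omega)^2}{(\omega-x_{k-1})(x_k-\omega)} .
\]
By the Paley--Wiener theorem, (\ref{moment}) applies to $F_k$. We have $\ell_kF_k\geq4E^2$ on $I_k$ and $F_k\leq0$ outside $I_k$. Thus (\ref{strip2}) gives
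\[
F_k(\xi_k-\pi\mathbf 1_{I_k})\leq F_k\xi_*-\eta\ell_k|F_k|\qquad\text{on }I_* .
\]
Outside $I_*$ all the $F_k$ have the same sign, so $\sum_kF_k\xi_k\leq2\eps M|\sum_kF_k|$ there. We sum over $k$, integrate, use (\ref{moment}) and let $\rho\to0$. The sum of the $F_k$ telescopes, and we obtain
\begin{align}\label{key}
4\eta\int_{I_*}E^2\,d\omega\leq(\pi+2\eps M)\int_\R E^2\Big(\frac1{|\omega-x_0|}+\frac1{|\omega-x_N|}\Big)d\omega .
\end{align}
The constants here do not depend on $N$.

\medskip
\noindent\textbf{Step 5. Choice of $E$.} Since $2\pi/h<\tau$, there is a real even $\hat\varphi\in C_c^\infty(-\tau/2,\tau/2)$ with $\sum_j\hat\varphi(t+2\pi j/h)^2=h$. The real functions $\varphi(\cdot-jh)$, $j\in\mathbb Z$, are then orthonormal. Let $I'=[x_0+\sqrt L,\,x_N-\sqrt L]$. By (\ref{param}) and (\ref{length}), for large $N$ more than $N+1$ of the points $jh$ lie in $I'$. So some real linear combination $E$ of the corresponding translates has $\|E\|_{L^2}=1$ and vanishes at $x_0,\dots,x_N$. Its coefficients have modulus at most $1$, so
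\[
|E(\omega)|+|E'(\omega)|\leq c\,(1+\dist(\omega,I'))^{-2}
\]
with $c$ independent of $N$. In particular $\int_{I_*}E^2\to1$ as $N\to\infty$.

The integral of $E^2/|\omega-x_0|$ over $|\omega-x_0|\geq\sqrt L/2$ is at most $2/\sqrt L$. On the remaining interval, of length $\sqrt L$, the integrand is at most $\sup|E|\,\sup|E'|=O(L^{-2})$, because $E(x_0)=0$. The same holds at $x_N$. Hence the right side of (\ref{key}) tends to $0$, while the left side tends to $4\eta>0$. This contradiction proves Theorem \ref{T1}. \qed

\section{The proof of Theorem \ref{T2}}

Since $r$ is nonincreasing, it suffices to treat $\tau>0$. Call an analytic operator function $K$ a \emph{$\tau$-filter} if $e^{\tau s}K(s)$ is bounded on $\re s>-\alpha$ for some $\alpha>0$, and $K(\bar s)=\overline{K(s)}$ in the real case. Then $-e^{\tau s}K(s)$ has an exponentially stable well-posed realization, namely the shift realization in a weighted $L^2$ space \cite[Section 2.6]{Staffans}. We call it the controller $K$. It produces the feedback $u=-Ky$ from $y_\tau$.

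For $s\in\Cp$, $w\in Z$ and $f\in U$, consider the equations
\begin{align}\label{loop}
(s-A-\Delta)z=Bu+w,\qquad y=\mathcal C(z,u),\qquad u=-K(s)y+f .
\end{align}
Put $b=b(s)=(s+1-A)^{-1}B$, which is bounded on $\Cp$. The first two equations imply that $z_1=z-bu$ lies in $D(A)$ and that
\begin{align}\label{z1}
(s-A)z_1=\Delta z+w+bu,\qquad y=Cz_1+G(s+1)u .
\end{align}
In particular $z_1=(s+1-A)^{-1}(z+\Delta z+w)$. So, for $\|\Delta\|\leq\eps$,
\begin{align}\label{ybound}
\|y\|\leq c\,\big((1+\eps)\|z\|+\|u\|+\|w\|\big),
\end{align}
where $c$ depends only on the plant.

\begin{lemma}\label{L1}
Let $K$ be a $\tau$-filter and let $\Delta$ be bounded and skew-adjoint. Suppose that all solutions of (\ref{loop}) satisfy $\|z\|+\|y\|\leq c(\|w\|+\|f\|)$, with $c$ independent of $s\in\Cp$. Then the closed loop is exponentially stable.
\end{lemma}

\noindent\textbf{Proof.} Let $G_\Delta$ be the transfer function of the perturbed plant. It is analytic on $\Cp$ and bounded on $\re s\geq1$. The hypothesis with $w=0$ shows that $I+KG_\Delta$ is uniformly bounded below on $\Cp$. It is invertible for large $\re s$, and therefore on all of $\Cp$ by connectedness. So the solution map $(w,f)\mapsto(z,y)$ of (\ref{loop}) is bounded and analytic on $\Cp$.

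Let $A_c,B_c,C_c$ be the operators of the exponentially stable cascade formed by the delay line and the controller. For large $\re s$, the closed-loop resolvent maps $(z_0,\zeta_0)$ to $(z,(s-A_c)^{-1}(\zeta_0+B_cy))$, where $(z,y)$ solves (\ref{loop}) with $w=z_0$ and $f=C_c(s-A_c)^{-1}\zeta_0$. Thus the resolvent extends to a bounded analytic function on $\Cp$. The Gearhart--Pr\"uss theorem \cite{Pruss} gives exponential stability. \qed

The next lemma reduces the design to the case $B=I$, $y=z$, up to a quadratic error.

\begin{lemma}\label{L2}
There is $\kappa\geq1$, depending only on the plant, with the following property. Let $\eps\leq1$, and let $Q$ be a $\tau$-filter with values in the bounded operators on $Z$, with $\|Q(s)\|\leq1/\kappa$ on $\Cp$. Suppose that, for some $c>0$,
\begin{align}\label{ideal}
\|(s-A-\Delta+Q(s))\zeta\|\geq\big[c+\kappa\|Q(s)\|\,(\eps+\|Q(s)\|)\big]\|\zeta\|
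\end{align}
for all $s\in\Cp$, $\zeta\in D(A)$ and skew-adjoint $\Delta$ with $\|\Delta\|\leq\eps$. Then $r(\tau)\geq\eps$.
\end{lemma}

\noindent\textbf{Proof.} By exact controllability there is a bounded linear map $z_0\mapsto u\in L^2(0,T;U)$ which steers $\dot z=Az-Bu$ from $z_0$ to $0$ in time $T$. Extend $u$ and $z$ by zero, and write their Laplace transforms as $\mathcal U(s)z_0$ and $\mathcal X(s)z_0$. Do the same for the exactly controllable pair $(A^*,C^*)$ and take adjoints at $\bar s$. We obtain entire functions $\mathcal U,\mathcal X,\mathcal L,\mathcal Y$, bounded on every right half-plane, with
\[
B\,\mathcal U(s)=I-(s-A)\mathcal X(s),\qquad \mathcal L(s)C=I-\mathcal Y(s)(s-A)\ \text{ on }D(A).
\]
We use the $\tau$-filter $K=\mathcal UQ\mathcal L$.

Take a solution of (\ref{loop}). Put $v=-Q\mathcal Ly$, so that $u=\mathcal Uv+f$, and put $\zeta=z+\mathcal Xv-bf$. The identities above and (\ref{z1}) give $\zeta\in D(A)$ and
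\begin{align*}
(s-A-\Delta)\zeta&=(I-\Delta\mathcal X)v+w+(I+\Delta)bf,\\
\mathcal Ly&=z-bu-\mathcal Y(\Delta z+w+bu)+\mathcal LG(s+1)u .
\end{align*}
Let $d=\|w\|+\|f\|$. For some $\kappa_0\geq1$ depending only on the plant, it follows that
\[
\|(s-A-\Delta)\zeta-v\|\leq\kappa_0(\eps\|v\|+d),\qquad\|\mathcal Ly-\zeta\|\leq\kappa_0(\eps\|\zeta\|+\|v\|+d).
\]
Set $\kappa=5\kappa_0^2$ and $n=\|Q(s)\|$, so that $n\leq1/(2\kappa_0)$. The second inequality and $\|v\|\leq n\|\mathcal Ly\|$ give $\|v\|\leq4\kappa_0n\|\zeta\|+d$. Since $v+Q\zeta=-Q(\mathcal Ly-\zeta)$, we conclude that
\[
\|(s-A-\Delta+Q)\zeta\|\leq\kappa n(\eps+n)\|\zeta\|+\kappa d .
\]
By (\ref{ideal}), $\|\zeta\|\leq\kappa d/c$. This bounds $v$, $u$ and $z$, and by (\ref{ybound}) also $y$, by a constant times $d$. Lemma \ref{L1} applies. \qed

The weights of the predictor bank come from the following construction.

\begin{lemma}\label{L3}
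For every $0<a_1<\pi$ there is a finite sum $p(s)=\sum_jp_je^{-t_js}$, with $p_j\in\R$ and $t_j\geq1$, such that $\re p(ix)\geq a_1^2-x^2$ for all $x\in\R$.
\end{lemma}

\noindent\textbf{Proof.} Choose an integer $n\geq2$ and $\mu<2n\sin(\pi/2n)$ such that $\nu\mu>a_1$, where $\nu=1-1/n$. The periodic function $f(x)=\mu^2-4n^2\sin^2(x/2n)$ has frequencies $0,\pm1/n$. It satisfies $f(x)\geq\mu^2-x^2$, and it is negative on $\pi+2\pi\mathbb Z$.

Let $\Phi_N\geq0$ be the $2\pi$-periodic Fej\'er kernel with mean $1$. On the set $\{f\geq0\}$ we have $\Phi_N(x-\pi)=O(1/N)$ uniformly. Hence
\[
f_N(x):=f(x)\big(1-\Phi_N(x-\pi)\big)\geq\mu^2-x^2-O(1/N).
\]
The factor $1-\Phi_N(x-\pi)$ has only nonzero integer frequencies. So $f_N$ is a real even trigonometric sum whose frequencies have modulus at least $\nu$. Write $\nu^2f_N(x/\nu)=\sum_jp_j\cos t_jx$ with $t_j\geq1$. For large $N$ this sum is at least $a_1^2-x^2$. \qed

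\noindent\textbf{Proof of (i).} Let $0<a<a_2<a_1<\pi$, take $p$ from Lemma \ref{L3}, and put $p_*=\sum_j|p_j|t_j$. Fix $k>0$ with $kp_*<\min\{1,a_2-a\}$, and define the $\tau$-filter
\[
Q(s)=\frac k\tau\sum_jp_je^{-t_j\tau s}e^{t_j\tau A}=\frac k\tau\,p(W),\qquad W=\tau(s-A).
\]
Let $s\in\Cp$, let $\|\Delta\|\leq a/\tau$, and let $\zeta\in D(A)$ be a unit vector. Put $D=W-\tau\Delta+kp(W)$.

If $\|W\zeta\|>a_2$, then $\|D\zeta\|\geq a_2-a-kp_*>0$. If $\|W\zeta\|\leq a_2$, we use the inequality $\re p(\sigma+ix)\geq a_1^2-x^2-p_*\sigma$, valid for $\sigma\geq0$. The spectral theorem and $\re\langle\Delta\zeta,\zeta\rangle=0$ give
\[
\re\langle D\zeta,\zeta\rangle\geq(1-kp_*)\tau\re s+k(a_1^2-\|W\zeta\|^2)\geq k(a_1^2-a_2^2).
\]
Hence there is $c_1>0$, independent of $\tau$, $s$ and $\Delta$, such that
\begin{align}\label{bank}
\|(s-A-\Delta+Q(s))\zeta\|\geq\frac{c_1}\tau\|\zeta\| .
\end{align}
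Since $\|Q(s)\|\leq1/\tau$, the error term in (\ref{ideal}) with $\eps=a/\tau$ is $O(\tau^{-2})$. Lemma \ref{L2} gives $r(\tau)\geq a/\tau$ for all large $\tau$. If $B=I$ and $y=z$, we take $K=Q$, and (\ref{bank}) and Lemma \ref{L1} give the same inequality for every $\tau$. Let $a\uparrow\pi$. When $g=0$, Theorem \ref{T1} supplies the matching bound $r(\tau)\leq\pi/\tau$. \qed

We turn to the gap filter. Let $\sigma_\eps=\{\omega\in\R:\dist(\omega,\sigma(H))\leq\eps\}$. If $\|\Delta\|\leq\eps$, the skew-adjoint operator $A+\Delta$ has its spectrum in $i\sigma_\eps$, so
\begin{align}\label{off}
\|(s-A-\Delta)\zeta\|\geq\dist(s,i\sigma_\eps)\|\zeta\|,\qquad\zeta\in D(A).
\end{align}

\begin{lemma}\label{L4}
Let $0<\eps<g/2$ and $\tau>0$. There are $\rho>0$ and a scalar $\tau$-filter $q$ such that $|q(s)-1|\leq1/2$ on $\mathcal N=\{s\in\Cp:\dist(s,i\sigma_\eps)\leq\rho\}$.
\end{lemma}

\noindent\textbf{Proof.} Choose $\eps'\in(\eps,g/2)$, and let $\varpi(s)$ be the harmonic measure of $i\sigma_{\eps'}$ at $s\in\Cp$. Every sufficiently long interval contains an interval of a fixed positive length outside $\sigma_{\eps'}$. So there is $c>0$ with $\varpi\leq1-2c$ on $\re s=1$, and hence on $\re s\geq1$. On the other hand, $\sigma_{\eps'}$ contains the $(\eps'-\eps)$-neighbourhood of $\sigma_\eps$. So for small $\rho$ we have $\varpi\geq1-c$ at all points of $\Cp$ within $2\rho$ of $i\sigma_\eps$.

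For $n>0$, let $\Theta$ be the analytic function on $\Cp$ with $|\Theta|=e^{-n\varpi}$ and $\Theta(1)>0$. The bounded function $1/\Theta$ is the Laplace transform of a tempered distribution $\mathfrak h$ supported in $[0,\infty)$. Fix a real $\chi\in C_c^\infty(\R)$ equal to $1$ near $[0,\tau]$, and let $\Psi$ be the Laplace transform of $\chi\mathfrak h$. Writing $e^t\chi(t)=\int\chi_1(x)e^{-ixt}dx$ with $\chi_1$ a Schwartz function, we have on $\Cp$
\[
\Psi(s)=\int_\R\frac{\chi_1(x)}{\Theta(s+1+ix)}\,dx,\qquad|\Psi(s)|\leq\|\chi_1\|_{L^1}e^{n(1-2c)} .
\]
Thus, for large $n$, $|\Theta\Psi|\leq\|\chi_1\|_{L^1}e^{-nc}\leq1/2$ within $2\rho$ of $i\sigma_\eps$. The function $1/\Theta-\Psi$ is bounded on $\Cp$ and is the transform of a distribution supported in $[\tau,\infty)$. Therefore $e^{\tau s}(1-\Theta\Psi)$ is bounded on $\Cp$. Take $q(s)=(1-\Theta\Psi)(s+\rho)$. In the real case $\sigma_{\eps'}$ is symmetric, so $q(\bar s)=\overline{q(s)}$. \qed

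\noindent\textbf{Proof of (ii).} Put $\eps_0=1/(12\kappa)$. We may assume $g>0$. Let $0<\eps<\min\{\eps_0,g/2\}$, take $q$ from Lemma \ref{L4}, and set $Q=kqI$ with $k>0$ small.

On $\mathcal N$, taking real parts shows that the left side of (\ref{ideal}) is at least $\frac k2\|\zeta\|$. There we also have
\[
\kappa\|Q\|(\eps+\|Q\|)\leq\tfrac32\kappa k\big(\eps+\tfrac32k\big)\leq k/4\qquad\text{if }k\leq1/(18\kappa).
\]
On $\Cp\setminus\mathcal N$ the left side is at least $(\rho-k\|q\|_\infty)\|\zeta\|$ by (\ref{off}), while the error term is $O(k)$. So (\ref{ideal}) holds for small $k$, and $r(\tau)\geq\eps$. Together with Theorem \ref{T1}, this also proves that $\inf_\tau r(\tau)>0$ exactly when $g>0$. \qed

\noindent\textbf{Proof of (iii).} Let $0<\eps<\min\{r(0),g/2\}$, take $q$ from Lemma \ref{L4}, and set $K=kqI$ on $U$. Let $\|\Delta\|\leq\eps$ and consider a solution of (\ref{loop}).

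Suppose first that $s\notin\mathcal N$. By (\ref{z1}), $(s-A-\Delta)z_1=w+(I+\Delta)bu$. Then (\ref{off}) and (\ref{ybound}) give $\|z\|+\|y\|\leq c_2(\|u\|+\|w\|)$, with $c_2$ independent of $s$, $\Delta$ and $k$. Fix $k>0$ with $kc_2\|q\|_\infty\leq1/2$. Then $\|z\|+\|y\|\leq2c_2(\|w\|+\|f\|)$. Note that $k$ does not depend on $\Delta$.

Now let $s\in\mathcal N$. By (\ref{col}), $0\leq\re s\,\|z\|^2=\re\langle u,y\rangle+\re\langle w,z\rangle$. Since $\re q(s)\geq1/2$,
\begin{align}\label{energy}
\tfrac k2\|y\|^2\leq\|f\|\,\|y\|+\|w\|\,\|z\| .
\end{align}
As $\eps<r(0)$, some delay-free controller stabilizes the plant perturbed by $\Delta$. In that loop add $e^{st}u$ to the plant input, $-e^{st}y$ to the controller input, and $e^{st}w$ to the state equation. Then $(e^{st}z,0)$ is a trajectory, with the controller at rest. An exponentially stable well-posed system is input-to-state stable, so
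\[
e^{t\re s}\|z\|\leq c_\Delta e^{-\alpha t}\|z\|+c_\Delta e^{t\re s}(\|u\|+\|y\|+\|w\|),\qquad t\geq0,
\]
with $c_\Delta,\alpha>0$ independent of $s$. Letting $t\to\infty$ gives $\|z\|\leq c_\Delta(\|u\|+\|y\|+\|w\|)$. We combine this with $\|u\|\leq\frac32k\|y\|+\|f\|$, (\ref{energy}) and Young's inequality to get $\|z\|+\|y\|\leq c'_\Delta(\|w\|+\|f\|)$.

By Lemma \ref{L1}, the controller $K$ tolerates $\eps$. Hence $r(\tau)\geq\min\{r(0),g/2\}$. Conversely, $r(\tau)\leq r(0)$, and for $\tau\geq4\pi/g$ Theorem \ref{T1} gives $r(\tau)\leq g/2$. \qed

\section{The proofs of Corollary \ref{C3} and Proposition \ref{P4}}

\textbf{Proof of Corollary \ref{C3}.} We show that $r(0)\leq mg/2$. We may assume $g<\infty$. Let $g_1>g$. As in Step 2 of Section 2, there is a long interval in which every open subinterval of length $g_1$ meets $\sigma(H)$, and in the real case we take it in $(0,\infty)$. Inside it we find an open interval $J$ of length $mg_1$, with centre $\omega$, that contains $m+1$ points of $\sigma(H)$.

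The space $P_JZ\subset D(A)$ has dimension greater than $m$, so it contains some $z\neq0$ with $Cz=0$. Put $V=(\omega-H)P_J$ and define $\Delta_V$ by (\ref{DV}). Then $\|\Delta_V\|\leq mg_1/2$ and $(A+\Delta_V)z=i\omega z$. The solution $e^{i\omega t}z$ has zero input and zero output, so it persists in every closed loop. Thus $r(0)\leq mg_1/2$, as required.

By Theorem \ref{T2}(i) and monotonicity, $r(0)>0$. Hence $g>0$. In the collocated case Theorem \ref{T2}(iii) gives $r(\tau)\geq\min\{r(0),g/2\}\geq r(0)/m$.

For sharpness consider (\ref{flow}). Integration along characteristics shows that it is well-posed, and exactly controllable and observable in time $l$. Integration by parts gives (\ref{col}). Its spectrum is $\sigma(H)=\{\lambda:e^{i\lambda l}\in\sigma(\Omega)\}$. So $g=2\pi/l$ for $\Omega=I$, and $g=2\pi/(ml)$ for a cyclic permutation. By Theorem \ref{T2}(iii), all the assertions made about (\ref{flow}) follow once we prove $r(0)=\pi/l$.

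The function $\theta=\sin(\pi x/l)\,e_1$ is orthogonal to $\theta'$, and $\|\theta'\|=(\pi/l)\|\theta\|$. So there is a real skew-adjoint $\Delta$ of norm $\pi/l$ with $\Delta\theta=\theta'$. For this $\Delta$, $\theta$ is a stationary solution with $u=y=0$. Thus $r(0)\leq\pi/l$.

Conversely, the feedback $u=-2y$ gives $\theta(t,0)=0$ and a contraction semigroup whose generator has compact resolvent. Let $\|\Delta\|<\pi/l$, $i\omega\theta+\theta'-\Delta\theta=w$ and $\theta(0)=0$. The energy identity gives $|\theta(l)|^2\leq2\|w\|\,\|\theta\|$. Wirtinger's inequality, applied to $e^{i\omega x}\theta(x)-(x/l)e^{i\omega l}\theta(l)$, gives
\[
\frac\pi l\|\theta\|\leq\|\Delta\|\,\|\theta\|+\|w\|+c\,|\theta(l)| .
\]
Hence $\|\theta\|\leq c'\|w\|$ uniformly in $\omega\in\R$, and the semigroup is exponentially stable by \cite{Pruss}. So $r(0)=\pi/l$. \qed

\noindent\textbf{Proof of Proposition \ref{P4}.} Add a forcing $w$ to the nominal state equation. Let $\tilde z=z-\hat z$, and let $z_p(t)$ be the bracket in the formula for $u(t)$. Then
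\begin{gather*}
\dot{\tilde z}=(A+LC)\tilde z+w,\qquad \dot z_p(t)=(A+BF)z_p(t)-e^{A\tau}LC\tilde z(t-\tau),\\
z(t)=z_p(t)+e^{A\tau}\tilde z(t-\tau)+\int_{t-\tau}^te^{A(t-t')}w(t')\,dt' .
\end{gather*}
So the transfer function from $w$ to $z$ is $R(s)=\int_0^\tau e^{-(s-A)t}dt+O(1)$, uniformly in $\tau$ and $s\in\Cp$. Fix $\lambda\in\sigma(H)$ and unit vectors $\phi_\tau$ with $\|(H-\lambda)\phi_\tau\|\leq\tau^{-2}$. As $\tau\to\infty$,
\[
\gamma_\tau(s):=\frac1\tau\langle R(i\lambda+s/\tau)\phi_\tau,\phi_\tau\rangle\longrightarrow\frac{1-e^{-s}}s\qquad\text{uniformly on }\Cp .
\]
If the loop is exponentially stable for $\Delta=(iv/\tau)\langle\cdot,\phi_\tau\rangle\phi_\tau$, then (\ref{res}) shows that $1-iv\gamma_\tau$ has no zero in $\Cp$.

The equation $s=iv(1-e^{-s})$ has the simple root $s=i\pi$ at $v=\pi/2$. There $ds/dv=2i/(1+i\pi/2)$, which has positive real part. So for some $v\in(\pi/2,a)$ the equation has a root in $\Cp$. By Hurwitz's theorem, $1-iv\gamma_\tau$ has a zero in $\Cp$ for all large $\tau$. Hence the feedback does not tolerate $a/\tau$. \qed

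\end{document}
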